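# The Price of Learning the Spectrum: Minimax Rates for Bayesian Optimization with Unknown Stationary Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral kernels let Bayesian optimization learn its covariance from data, but their guarantees are proved as if the kernel were known in advance. In this work, we determine what learning it costs. Over all stationary kernels with maximum information gain at most $G$, the minimax optimization error after $T$ noisy queries is $\tilde\Theta(\min\{1,\sqrt{G^3/T}\})$. The upper bound needs no restriction on the frequencies, although without one the objective cannot even be estimated. We also give the sharp rate under a bandwidth constraint. For cumulative regret, $\log_2T$ unknown frequencies already change the exponent. It rises from $1/2$ to exactly $2/3$ for Gaussian spectral mixtures, and from $\frac{2+\alpha}{2+2\alpha}$ to exactly $\frac{2+2\alpha}{2+3\alpha}$ for $\alpha$-stable mixtures. All results hold in every fixed dimension, including dimension one.

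## 1 Introduction

When evaluations are expensive, Bayesian optimization (BO) relies on its kernel to decide what one observation says about the rest of the domain. Spectral methods learn this kernel by fitting a mixture to its spectral measure (Wilson & Adams, 2013). The ALAS kernels of Huang & Hua (2026) use $\alpha$-stable components with learned frequencies, and those authors propose mixtures of several components as the next step.

Their analysis passes from spectral tails to Mercer eigenvalues, then to the information gain $\gamma_T$, and then to regret. This leaves two questions open. First, the argument treats the kernel as known, so it says nothing about the cost of finding the frequencies. Second, it is unclear whether any uniform guarantee is possible. The functions $\cos(2\pi jx_1)$, $j\ge1$, each need only one component and are mutually orthogonal, while $T$ noisy queries carry $O(T)$ nats. By Fano's inequality, no method estimates all of them accurately in $L^2$.

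**This work.** We study the minimax problem in which the learner knows only a class containing the kernel. Optimization turns out to be possible even where estimation is not. Its difficulty is still governed by information gain, but through a higher power. The table omits logarithmic factors.

| Kernel class | Regret | Known kernel (upper bound) | Unknown kernel (tight) |
|---|---|---|---|
| Stationary, $\gamma_T\le G$ | simple | $G/\sqrt T$ | $G^{3/2}/\sqrt T$ |
| Same, quasi-polynomial bandwidth | simple | $\sqrt{G/T}$ | $G/\sqrt T$ |
| $\log_2T$ Gaussian components | cumulative | $T^{1/2}$ | $T^{2/3}$ |
| $\log_2T$ $\alpha$-stable components, $\alpha<2$ | cumulative | $T^{\frac{2+\alpha}{2+2\alpha}}$ | $T^{\frac{2+2\alpha}{2+3\alpha}}$ |

Our contributions are the following.

**One policy for every stationary kernel.** A policy that is told only $T$ and $d$ has simple regret $\tilde O(\sqrt{(1+\gamma_T)^3/T})$. It assumes no bandwidth, modulus of continuity or bound on eigenfunctions.

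**A matching lower bound.** No adaptive policy does better, even on Gaussian spectral mixtures. Thus $\gamma_T\approx T^{1/3}$ is the threshold for uniform optimization with a learned stationary kernel.

**Sharp cumulative regret for finite mixtures.** Any bound with the known-kernel exponent must depend exponentially on the number of components. With $\log_2T$ components, random search followed by commitment is minimax optimal up to logarithms.

## 2 Related Work

**Spectral kernel learning.** Information-gain analyses are available for Gaussian and Cauchy mixtures (Zhao et al., 2025) and for one-dimensional and additive ALAS kernels (Huang & Hua, 2026). Hazan et al. (2018) use Fourier sparsity for hyperparameter search on the Boolean cube. We are not aware of earlier minimax rates for spectral mixtures with unknown frequencies.

**Information gain and BO theory.** Regret bounds in terms of $\gamma_T$ begin with Srinivas et al. (2010). For a fixed known kernel, the rate $\sqrt{T\gamma_T}$ is achievable under mild regularity (Li & Scarlett, 2022) and is essentially necessary (Scarlett et al., 2017; Ma & Scarlett, 2026). Janz et al. (2026) obtain sharp bounds on $\gamma_T$ for standard spectral tails.

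**Unknown hyperparameters.** Existing results treat unknown lengthscales (Berkenkamp et al., 2019; Wang, 2026), unknown regularity (Liu & Singh, 2023) and finite collections of feature maps (Kassraie et al., 2023). Our classes are neither nested nor finite. Our lower bounds persist when all lengthscales, weights and smoothness parameters are known.

**Sparse bandits.** The closest precedent for our cumulative bound is the $T^{2/3}$ rate for sparse linear bandits (Hao et al., 2020; Jang et al., 2022). Those proofs design an action set whose informative actions are costly. We borrow this trade-off. Here the action set is fixed, so the objective has to create the trade-off using very few frequencies.

**Techniques.** The upper bound draws on random aliasing in sparse Fourier transforms (Hassanieh et al., 2012), boundary-weighted sampling (Avron et al., 2019), reproducing filters (Juditsky & Nemirovski, 2009) and the Dantzig selector (Candès & Tao, 2007). The simple-regret lower bound adapts moment matching (Lepski et al., 1999) and statistical-query orthogonality (Blum et al., 1994) to adaptive sampling.

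## 3 Preliminaries

We maximize $f$ on $\mathcal X=[0,1]^d$, with $d$ fixed. A policy chooses $X_1,\dots,X_T$ adaptively, observes $Y_t=f(X_t)+Z_t$ with independent $Z_t\sim\mathcal N(0,1)$, and recommends a point $\hat x$. With $f^\star=\max_{\mathcal X}f$, its simple and cumulative regrets are
$$r_T=f^\star-f(\hat x),\qquad R_T=\sum_{t\le T}\big(f^\star-f(X_t)\big).$$
Constants $c,C$ depend only on $d$ and $\alpha$, and $T$ is sufficiently large. A tilde hides factors $C\log^CT$. We write $e(t)=e^{2\pi it}$.

### 3.1 Spectral Representations of Stationary Kernels

All kernels are real, continuous and stationary on $\mathbb R^d$, with $k(0)\le1$. Thus $k(\tau)=\int e(\omega\cdot\tau)\,d\mu(\omega)$ for a spectral measure $\mu$. Let $\mathcal B_k$ be the unit ball of the reproducing kernel Hilbert space (RKHS) on $\mathcal X$. Each $f\in\mathcal B_k$ has the form
$$f(x)=\int e(\omega\cdot x)\,d\nu(\omega),\qquad |\nu|(A)\le\sqrt{\mu(A)}\ \text{ for all Borel }A, \tag{1}$$
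because one can take $\nu=g\mu$ with $\|g\|_{L^2(\mu)}\le1$.

### 3.2 Mercer Spectrum and Information Gain

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the Mercer eigenvalues of $k$ for Lebesgue measure on $\mathcal X$. Let $\gamma_T=\max\frac12\log\det(I+\mathbf K)$, the maximum being over Gram matrices of $T$ points, with repetitions allowed. We consider three classes.

- $\mathcal K(G,F)$ contains the kernels with $\gamma_T\le G$ and $\mu(\|\omega\|_\infty>F)\le1/T$. Taking $F=\infty$ removes the second condition.
- $\mathcal E_\alpha$, for $\alpha>0$, contains the kernels with $\lambda_h\le h^{-(1+\alpha)}$ for all $h$. For $\alpha<2$, this is the decay rate of a one-dimensional ALAS component.
- $\mathcal M_\alpha(Q)$, for $\alpha\in(0,2]$, contains the mixtures
$$k(\tau)=\sum_{q\le Q}w_q\exp\Big(-\sum_{j\le d}|\tau_j/\ell_{qj}|^{\alpha_q}\Big)\cos(2\pi z_q\cdot\tau)$$
with $w_q\ge0$, $\sum_qw_q\le1$, $\alpha_q\in[\alpha,2]$, $\ell_{qj}\in[1,\infty]$ and arbitrary $z_q\in\mathbb R^d$.

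The last class covers ALAS ($Q=1$), its additive variant ($Q=d$) and Gaussian spectral mixtures ($\alpha=2$).

For a class $\mathcal K$, set $r_T^*(\mathcal K)=\inf_{\rm policy}\sup_{k\in\mathcal K}\sup_{f\in\mathcal B_k}\mathbb E\,r_T$. Define $R_T^*(\mathcal K)$ in the same way.

## 4 Method

We first show that small information gain forces the spectrum onto a small set. We then give an algorithm for such spectra and state the minimax rates. All proofs are in the appendix.

### 4.1 Spectral Concentration

For $N\ge1$, let $\Gamma_N=\{\omega:\prod_j\max(1,|\omega_j|)\le N\}$. A *$(Q,N)$-set* is a union $\Omega=\bigcup_{q\le Q}(z_q+\Gamma_N)$, and the $z_q$ are its centers. A kernel is *$(Q,N,\delta)$-concentrated* if $\mu(\Omega^c)\le\delta^2$ for some $(Q,N)$-set $\Omega$.

**Lemma 4.1 (Spectral concentration).** Let $r,G\ge1$ and $N\le T$.

(a) Every kernel is $(Cr,1,\delta)$-concentrated with $\delta^2=2\sum_{h>r}\lambda_h$.

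(b) If $\gamma_T\le G$, the kernel is $(CG,1,\sqrt{12G/T})$-concentrated.

(c) Kernels in $\mathcal M_\alpha(Q)$ are $(2Q,N,\tilde O(N^{-\alpha/2}))$-concentrated. Those in $\mathcal M_2(Q)$ are also $(2Q,\log^dT,1/T)$-concentrated.

(d) A $(Q,N,\delta)$-concentrated kernel has $\gamma_T\le\tilde O(QN)+T\delta^2$.

In particular, (c) and (d) give $\gamma_T=\tilde O(T^{1/(1+\alpha)})$ for the full $d$-dimensional ALAS kernel. Additivity is not needed for this exponent.

### 4.2 Optimization on a Random Grid

Let $\mathcal C(Q,N,\delta,F)$ consist of the real functions $f(x)=\int e(\omega\cdot x)\,d\nu$ such that $|\nu|(\mathbb R^d)\le1$ and $|\nu|(\Omega^c)\le\delta$ for some $(Q,N)$-set $\Omega$ with centers in $[-F,F]^d$.

Such functions are nearly almost periodic. Their near-optimal sets therefore have volume at least $e^{-\tilde O(Q)}$, however large the frequencies are. A random grid with $e^{\tilde O(Q)}$ points meets this set. On the grid, frequencies matter only up to aliasing, so the restricted function can be learned.

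> **Algorithm 1: Optimization on a random grid**
>
> **Input:** budget $n$ and parameters $(Q,N,\delta,F)$. If $2^{d+1}QN>n$, return any point.
>
> 1. **Grid.** Set $K=n^4\min\{n^Q,F\}$. Draw independent uniform $\Lambda_j\in[K,2K]$ and $u_j\in[0,1]$. Let $\mathbb G=\prod_j\Lambda_j^{-1}(\mathbb Z+u_j)$.
> 2. **Queries.** Draw $X_1,\dots,X_n$ independently from the distribution $w$ of Lemma A.2.
> 3. **Filters.** Let $\Psi$ contain the filters of Lemma A.2 for every $x\in\mathbb G\cap\mathcal X$ and every $(2Q,2^dN)$-set with centers in $\mathbb Z^d\cap[0,2K]^d$.
> 4. **Fit.** Choose $\hat f\in\mathcal C(Q,N,\delta,F)$ minimizing $\max_{\psi\in\Psi}\big|\mathbb E_w[\psi\hat f]-\frac1n\sum_tY_t\psi(X_t)\big|$ to within $1/n$.
> 5. **Return** a maximizer of $\hat f$ on $\mathbb G\cap\mathcal X$.

**Proposition 4.2 (Error of Algorithm 1).** Let $n\le T$ and $F\in[3,\infty]$. For every $f\in\mathcal C(Q,N,\delta,F)$,
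$$\mathbb E[f^\star-f(\hat x)]=\tilde O\Big(\delta+\sqrt{Q^2N\min\{Q,\log F\}/n}\Big).$$
If $\Omega$ is known, the same procedure restricted to $\Omega$ achieves this bound with $Q$ in place of $Q^2$.

### 4.3 Learning Complexity: Simple Regret

**Theorem 4.3 (Unknown stationary kernels).** Let $G\ge\log^4T$ and $\exp(\log^3T)\le F\le\infty$. Then
$$r_T^*\big(\mathcal K(G,F)\big)=\tilde\Theta\left(\min\left\{1,\sqrt{\frac{G^2\min\{G,\log F\}}{T}}\right\}\right).$$
Moreover, for $Q\ge\log^4T$ and $\alpha>0$,
$$r_T^*(\mathcal M_2(Q))=\tilde\Theta\big(\min\{1,\sqrt{Q^3/T}\}\big),\qquad r_T^*(\mathcal E_\alpha)=\tilde\Theta\big(T^{-\frac{\alpha}{2\alpha+6}}\big).$$
A single policy, depending only on $T$ and $d$, attains all these upper bounds.

Theorem 4.3 can be read as follows.

- Accuracy $\epsilon$ requires $G^3/\epsilon^2$ queries. Resolving components of amplitude $\epsilon/G$ costs $G^2/\epsilon^2$ queries per bit, and about $G$ bits of each frequency are needed to align their phases.
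- At every bandwidth covered, this is a factor $G$ more than suffices for a known kernel.
- Committing after Algorithm 1 gives $R_T^*(\mathcal K(G,\infty))=\tilde O(GT^{2/3})$, and always $R_T^*\ge Tr_T^*$. So $G\approx T^{1/3}$ is also the threshold for sublinear cumulative regret, up to logarithms.

### 4.4 Finite Mixtures: Cumulative Regret

Put $\kappa=2+2/\alpha$ for $\alpha<2$, and $\kappa=2$ for $\alpha=2$.

**Theorem 4.4 (Unknown frequencies).** For all $Q\ge1$,
$$r_T^*(\mathcal M_\alpha(Q))=\tilde O\big((Q^3/T)^{1/\kappa}\big),\qquad R_T^*(\mathcal M_\alpha(Q))=\tilde O\big(T(Q^3/T)^{1/(\kappa+1)}\big).$$
For $Q\ge8$, even if only the frequencies are unknown,
$$R_T^*(\mathcal M_\alpha(Q))\ge cQ^{-7}\,T\min\big\{(2^{Q/3}/T)^{1/\kappa},\ T^{-1/(\kappa+1)}\big\}.$$
In particular, $R_T^*(\mathcal M_\alpha(Q))=\tilde\Theta(T^{\kappa/(\kappa+1)})$ whenever $Q\ge\log_2T$ and $Q$ is polylogarithmic in $T$.

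**Comparison to known kernels.** With a known kernel and a finite domain $\mathcal X'$, cumulative regret $O(\sqrt{T(1+\gamma_T)}\operatorname{polylog}(T|\mathcal X'|))$ is achievable on $\mathcal B_k$ (Li & Scarlett, 2022). For polylogarithmic $Q$, running that algorithm on our random grid gives $\tilde O(T^{1-1/\kappa})$. This is the rate stated by Huang & Hua (2026). Theorem 4.4 shows that no way of learning the frequencies extends it to mixtures of $\log_2T$ components.

## 5 Conclusion

We determined the minimax optimization error for an unknown stationary kernel, and the minimax cumulative regret for spectral mixtures with logarithmically many components.

These results concern worst-case query complexity over RKHS balls. Algorithm 1 is not computationally efficient, and the cubic regime requires a bandwidth exponential in $G$. Two cases of cumulative regret remain open here: a matching upper bound for fewer than $\log_2T$ components, and the exact dependence on $G$ when it grows polynomially with $T$.

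## Impact Statement

This work is theoretical. It identifies which guarantees can be expected from optimizers that learn their kernels.

## References

- Avron, Kapralov, Musco, Musco, Velingker, Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. STOC, 2019.
- Berkenkamp, Schoellig, Krause. No-regret Bayesian optimization with unknown hyperparameters. JMLR, 2019.
- Blum, Furst, Jackson, Kearns, Mansour, Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- Candès, Tao. The Dantzig selector. Annals of Statistics, 2007.
- Hao, Lattimore, Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.
- Hassanieh, Indyk, Katabi, Price. Nearly optimal sparse Fourier transform. STOC, 2012.
- Hazan, Klivans, Yuan. Hyperparameter optimization: a spectral approach. ICLR, 2018.
- Huang, Hua. ALAS: Additive learnable alpha-stable kernels for flexible Bayesian optimization. arXiv:2607.18282, 2026.
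- Jang, Zhang, Jun. PopArt: Efficient sparse regression and experimental design for optimal sparse linear bandits. NeurIPS, 2022.
- Janz, Akhavan, Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
- Juditsky, Nemirovski. Nonparametric denoising of signals with unknown local structure, I. Applied and Computational Harmonic Analysis, 2009.
- Kassraie, Emmenegger, Krause, Pacchiano. Anytime model selection in linear bandits. NeurIPS, 2023.
- Lepski, Nemirovski, Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.
- Li, Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
- Liu, Singh. Adaptation to misspecified kernel regularity in kernelised bandits. AISTATS, 2023.
- Ma, Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
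- Scarlett, Bogunovic, Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- Srinivas, Krause, Kakade, Seeger. Gaussian process optimization in the bandit setting. ICML, 2010.
- Wang. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049, 2026.
- Wilson, Adams. Gaussian process kernels for pattern discovery and extrapolation. ICML, 2013.
- Zhao, Zhang, Li, Jin, Hua, He. CatBOX. arXiv:2505.17393, 2025.

## A Appendix: Theoretical Analysis and Proofs

Shrinking any coordinate maps $\Gamma_N$ into itself. We also use the elementary bounds
$$\Gamma_N+[-L,L]^d\subset\Gamma_{(1+L)^dN},\qquad \operatorname{vol}(\Gamma_N)\le CN\log^{d-1}(eN). \tag{2}$$

### A.1 Spectral Concentration

*Proof of Lemma 4.1.* A *cell* is a cube $m+[0,1)^d$ with $m\in\mathbb Z^d$. Write $e_\omega(x)=e(\omega\cdot x)$, a unit vector in $L^2(\mathcal X)$.

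**Claim.** If $U\subset L^2(\mathcal X)$ has dimension at most $r$ and $\int\operatorname{dist}(e_\omega,U)^2d\mu\le\eta$, then at most $2e^{4\pi d}r$ cells carry all but $2\eta$ of the mass of $\mu$.

For a unit vector $u\in L^2(\mathcal X)$ and $\theta\in[0,1)^d$, expanding $e(-\theta\cdot x)$ in a power series gives
$$|\hat u(m+\theta)|\le\sum_{\beta\in\mathbb N_0^d}\frac{(2\pi)^{|\beta|}}{\beta!}\big|\widehat{x^\beta u}(m)\big|.$$
Minkowski's inequality and Parseval's identity yield $\sum_m\sup_\theta|\hat u(m+\theta)|^2\le e^{4\pi d}$. Summing over an orthonormal basis of $U$ shows that $\{\omega:\|P_Ue_\omega\|^2\ge1/2\}$ meets at most $2e^{4\pi d}r$ cells. Outside this set the squared distance exceeds $1/2$, so Markov's inequality proves the claim.

**Part (a).** Let $U$ be spanned by the leading $r$ Mercer eigenfunctions. Then $\int\|P_Ue_\omega\|^2d\mu=\sum_{h\le r}\lambda_h$ and $\mu(\mathbb R^d)=\sum_h\lambda_h$. Apply the claim.

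**Part (b).** Choose $T$ points greedily by maximal posterior variance. These variances are nonincreasing and at most one, and the logarithms of one plus each of them sum to $\log\det(I+\mathbf K)\le2G$. Hence $\sup_x\sigma_T^2(x)\le3G/T$.

Let $\phi_x(\omega)=e(\omega\cdot x)\in L^2(\mu)$, and let $V=\sum_t\phi_{X_t}\phi_{X_t}^*$. Then $\sigma_T^2(x)=\langle(I+V)^{-1}\phi_x,\phi_x\rangle$. Let $P$ project onto the eigenspaces of $V$ with eigenvalue above one. Its rank is at most $2G/\log2\le3G$, and
$$\|(I-P)\phi_x\|^2\le2\sigma_T^2(x)\le6G/T.$$
Write $P\phi_x=\sum_ia_i(x)g_i$ in a basis of the range of $P$. Integrating over $x$ shows that $U=\operatorname{span}\{a_i\}$ satisfies the claim with $\eta=6G/T$.

**Part (c).** Before modulation, the spectral law of each component has independent coordinates. The truncation inequality $\Pr(|Y|>2/u)\le u^{-1}\int_{-u}^u(1-\mathbb Ee^{itY})\,dt$, with $Y=2\pi\omega_j$ and $u=1/R$, gives $\Pr(|\omega_j|>R)\le2R^{-\alpha}$ for $R\ge1$.

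With $\beta=\alpha(1-1/\log(eN))$, it follows that $\mathbb E\max(1,|\omega_j|)^\beta\le3\log(eN)$. By independence and Markov's inequality,
$$\Pr(\omega\notin\Gamma_N)\le CN^{-\alpha}\log^d(eN).$$
Modulation moves the law to $\pm z_q$, which gives $2Q$ centers. For $\alpha=2$, use the Gaussian tail outside $[-\log T,\log T]^d$.

**Part (d).** This is the standard low-rank-plus-residual argument; see Janz et al. (2026). By (2), $\Omega$ meets $\tilde O(QN)$ cells. On each cell, approximate $\phi_x$ by its Taylor polynomial of degree $C\log T$. Every $\phi_x$ then has squared distance at most $\delta^2+1/T$ from one fixed subspace of dimension $\tilde O(QN)$.

Projecting onto this subspace splits any Gram matrix into positive semidefinite parts $\mathbf K'+\mathbf K''$, and
$$\log\det(I+\mathbf K)\le\operatorname{rank}(\mathbf K')\log(1+T)+\operatorname{tr}\mathbf K''\le\tilde O(QN)+T\delta^2.\qquad\square$$

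### A.2 The Random Grid

**Lemma A.1.** Let $f\in\mathcal C(Q,N,\delta,F)$, $N\le n$ and $n\ge2$. With probability at least $1-4d/n^2$, the grid of Algorithm 1 contains a point $x\in\mathcal X$ with $f(x)\ge f^\star-2\delta-4\pi d/n$.

*Proof.* Consider the Bohr sets
$$B_j=\{h:|h|\le n^{-2},\ \operatorname{dist}(z_{qj}h,\mathbb Z)\le1/n\text{ for all }q\}.$$
Partition $(\mathbb R/\mathbb Z)^Q$ into $n^Q$ cubes. Under $h\mapsto(z_{qj}h)_q$, some cube has a preimage in $[0,n^{-2}]$ of measure at least $n^{-Q-2}$. Differences of points in this preimage lie in $B_j$. Also, $B_j$ contains every $h$ with $|h|\le1/(n^2F)$. Thus $|B_j|\ge n^2/K$.

Let $x^\star$ be a maximizer. As $B_j$ is symmetric, $A_j=(x_j^\star+B_j)\cap[0,1]$ has measure at least $n^2/(2K)$. For $h\in\prod_jB_j$ and $\omega\in\Omega$, we have $|e(\omega\cdot h)-1|\le4\pi d/n$. So every point of $\prod_jA_j$ has the required value.

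It remains to show that the $j$th factor of the grid meets $A=A_j$. Put
$$S=\Lambda^{-1}\sum_{i\in\mathbb Z}\mathbf 1_A\big((i+u)/\Lambda\big).$$
As a periodic function of $u$, it has Fourier coefficients $\hat{\mathbf 1}_A(l\Lambda)$. Hence $\mathbb ES=|A|$ and
$$\operatorname{Var}S=\sum_{l\ge1}\frac2{lK}\int_{lK}^{2lK}|\hat{\mathbf 1}_A|^2\le\frac{2|A|}K,$$
by Plancherel's identity and $\sum_{y/2\le l\le y}1/l\le2$. Chebyshev's inequality gives $\Pr(S=0)\le2/(K|A|)\le4/n^2$. $\square$

### A.3 Reproducing Filters

The next lemma recovers a function value from a weighted average, including at the boundary. Its bounds do not depend on the fineness of the grid.

**Lemma A.2.** Fix the grid $\mathbb G$, with $\Lambda_j\ge n^4$ and $2\le n\le T$. There is a distribution $w$ on $\mathbb G\cap\mathcal X$ with the following property. For each $(Q,N)$-set $\Omega$ with $Q,N\le n$, and each $x\in\mathbb G\cap\mathcal X$, there is a complex function $\psi$ with
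$$\|\psi\|_\infty+\mathbb E_w|\psi|^2=\tilde O(QN).$$
Its response $\rho(\omega)=\mathbb E_{v\sim w}[\psi(v)e(\omega\cdot(v-x))]$ satisfies $|\rho|=\tilde O(1)$ everywhere and $|\rho-1|=\tilde O(1/n)$ on $\Omega$.

*Proof.* Put $h=n^{-4}$. For a measure $\theta$, write $\check\theta(\xi)=\int e(\xi\cdot t)\,d\theta(t)$.

**Moving away from the boundary.** Fix a coordinate $j$ with $x_j\le1/2$; the other case is its mirror image. Let $g$ be the law of an exponential variable of rate $n^2$, rounded down to a multiple of $1/\Lambda_j$. With $\beta=e^{-n^2/\Lambda_j}$ and $\zeta=e(\xi/\Lambda_j)$,
$$1-\check g(\xi)=\frac{\beta(1-\zeta)}{1-\beta\zeta}.$$
This has modulus at most one, since $|1-\beta\zeta|^2=(1-\beta)^2+\beta|1-\zeta|^2$. Its modulus is also at most $2\pi|\xi|/n^2$, since $g$ has mean at most $n^{-2}$.

Define a complex measure $\theta_j$ on $[0,\infty)$ by
$$\check\theta_j(\xi)=1-\prod_{q\le Q}\big(1-\check g(\xi-z_{qj})\big).$$
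Then $|\check\theta_j|\le2$, and $|\check\theta_j-1|\le2\pi/n$ within distance $n$ of any $z_{qj}$.

Expanding the product gives $|\theta_j|\le\sum_{l\ge1}\binom Qlg^{*l}$. Since $g[0,h]\le2n^{-2}$ and $\int e^{n^2t/2}dg\le2$,
$$|\theta_j|[0,h]\le(1+2n^{-2})^n-1\le C/n,\qquad |\theta_j|[\tfrac14,\infty)\le3^ne^{-n^2/8}\le C/n.$$
Restrict $\theta_j$ to $(h,\frac14)$ and take the product over $j$. The resulting measure $\theta$ satisfies
$$x+\operatorname{supp}\theta\subset\mathbb G\cap[h,1-h]^d,\qquad|\check\theta|\le C,\qquad|\check\theta-1|\le C/n\ \text{ on }\Omega. \tag{3}$$

**A partition of unity.** Take a nondecreasing Gevrey function $\vartheta$ of order two that equals $0$ below $1/8$ and $1$ above $1/4$. Consider $\vartheta(t)\vartheta(1-t)$, the functions $\vartheta(2^it)-\vartheta(2^{i-1}t)$ for $1\le i\le\log_2(1/h)$, and the mirror images of the latter about $1/2$. These sum to one on $[h,1-h]$.

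Their tensor products give $O(\log^dn)$ functions $\chi_B$ with values in $[0,1]$. Each is supported in a box $B\subset\mathcal X$ with sides $b_j\in[h,1]$. The standard Fourier decay of Gevrey bumps gives
$$|\hat\chi_B(\xi)|\le C\prod_jb_je^{-c\sqrt{b_j|\xi_j|}}. \tag{4}$$
Let $w$ choose one of these boxes uniformly, and then a uniform grid point in it.

**The filter.** Let $\mathbb D=\prod_j\mathbb R/\Lambda_j\mathbb Z$, with Lebesgue measure. Let $S_B\subset\mathbb D$ be the image of $\Omega+\prod_j[-L/b_j,L/b_j]$, where $L=C\log^2n$. Rescaling by the $b_j$ and using (2) gives $|S_B|=\tilde O(QN/|B|)$. Define
$$H_B(v)=\frac1{|\mathbb D|}\int_{S_B}\check\theta(\eta)e(-\eta\cdot(v-x))\,d\eta,\qquad\psi=\frac1w\sum_B\chi_BH_B.$$
Both $\|H_B\|_\infty$ and, by Parseval's identity, $\sum_{v\in\mathbb G}|H_B(v)|^2$ are at most $C|S_B|/|\mathbb D|$. On $B$ we have $1/w=\tilde O(|B||\mathbb D|)$. The bounds on $\psi$ follow.

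**The response.** Fix $\omega$ and put
$$\Phi_B(\eta)=\frac1{|\mathbb D|}\sum_{v\in\mathbb G}\chi_B(v)e\big((\omega-\eta)\cdot(v-x)\big),$$
so that $\rho(\omega)=\sum_B\int_{S_B}\Phi_B\check\theta$. Poisson summation gives
$$|\Phi_B(\eta)|\le\sum_{l\in\mathbb Z^d}\big|\hat\chi_B\big(\eta-\omega+(\Lambda_jl_j)_j\big)\big|.$$
By (4), $\int_{\mathbb D}|\Phi_B|\le C$, which bounds $\rho$.

If $\omega\in\Omega$, then (4) also gives $\int_{\mathbb D\setminus S_B}|\Phi_B|\le C/n$. So, up to an error $\tilde O(1/n)$, the response equals
$$\sum_B\int_{\mathbb D}\Phi_B\check\theta=\sum_B\int\chi_B(x+t)e(\omega\cdot t)\,d\theta(t)=\check\theta(\omega).$$
Now apply (3). $\square$

###  A.4 Upper Bounds

*Proof of Proposition 4.2.* Simple regret is at most two, so we may assume $2^{d+1}QN\le n$. Condition on the grid and define
$$\tau=\max_{\psi\in\Psi}\Big|\mathbb E_w[\psi f]-\frac1n\sum_tY_t\psi(X_t)\Big|.$$
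We have $\log|\Psi|=O(Q\log K)=\tilde O(Q\min\{Q,\log F\})$. Since $|f|\le1$, Lemma A.2 gives $\mathbb E|Y_t\psi(X_t)|^j\le j!\,V^{j-1}$ for all $j\ge2$, with $V=\tilde O(QN)$. Bernstein's inequality and a union bound yield
$$\mathbb E\tau\le C(\sqrt v+v),\qquad v=V\log(4|\Psi|)/n.$$
We may assume $v\le1$, as the proposition is otherwise trivial.

The difference $\hat f-f$ is represented by a measure $\nu$ of total variation at most two, with variation at most $2\delta$ outside some $(2Q,N)$-set. Reduce the centers of this set modulo $(\Lambda_j)_j$ and round them down to integers. Responses are $\Lambda_j$-periodic in coordinate $j$. So by (2), for each grid point $x$, some $\psi\in\Psi$ has response $1+\tilde O(1/n)$ on this set. For that filter,
$$\big|(\hat f-f)(x)-\mathbb E_w[\psi(\hat f-f)]\big|\le\int|1-\rho|\,d|\nu|=\tilde O(\delta+1/n).$$
The choice of $\hat f$ gives $|\mathbb E_w[\psi(\hat f-f)]|\le2\tau+1/n$. Hence $\hat f$ is within $2\tau+\tilde O(\delta+1/n)$ of $f$ on the whole grid, and Lemma A.1 completes the bound.

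If $\Omega$ is known, one filter per grid point suffices. Then $\log|\Psi|=O(\log K)$, which saves a factor $Q$. $\square$

*Proof of the upper bounds in Theorems 4.3 and 4.4.* Combine (1), Lemma 4.1 and Proposition 4.2, with the following parameters.

- For $\mathcal K(G,F)$, use $CG$ cells and discard those missing $[-F,F]^d$. Then $N=1$ and $\delta^2=13G/T$.
- For $\mathcal E_\alpha$, use Lemma 4.1(a) with $r=\lceil n^{1/(3+\alpha)}\rceil$. This balances $r^{-\alpha/2}$ against $\sqrt{r^3/n}$.
- For $\mathcal M_\alpha(Q)$, use $N=\lceil(n/Q^3)^{1/(1+\alpha)}\rceil$ if $\alpha<2$, and $N=\log^dT$ if $\alpha=2$. The error is $\tilde O((Q^3/n)^{1/\kappa})$.

Committing after $n$ queries gives cumulative regret at most $2n$ plus $T$ times this error. For $Q^3\le T$, take $n=\lceil T(Q^3/T)^{1/(\kappa+1)}\rceil$. For larger $Q$ the bound is trivial.

Finally, we remove the inputs from the simple-regret policy. Let $Q$, $N$, $1/\delta$ and $\log_2F$ range over powers of two up to $T$, with $F\ge4$, and also allow $F=\infty$. Divide $T/2$ queries equally among these $O(\log^4T)$ runs. Divide the remaining queries equally among their recommendations, and return the one with the largest sample mean. Rounding parameters costs a constant factor, and the final selection adds $\tilde O(T^{-1/2})$. $\square$

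### A.5 Lower Bound for Simple Regret

We first record a norm bound. For a kernel $k_0$ and real functions $g_q$,
$$\Big\|\sum_qg_q(x)\cos(2\pi z_q\cdot x+\varphi_q)\Big\|_k^2\le\sum_q\frac{\|g_q\|_{k_0}^2}{w_q},\qquad k(\tau)=\sum_qw_qk_0(\tau)\cos(2\pi z_q\cdot\tau). \tag{5}$$
This follows by tensoring a feature map of $k_0$ with the features $\sqrt{w_q}(\cos2\pi z_q\cdot x,\ \sin2\pi z_q\cdot x)$.

**Proposition A.3.** Let $k_0\equiv1$ or $k_0(x)=e^{-\|x\|^2}$. Let $L$ and $m$ be integers with $L\ge2\log T$ and $10^4L\log T\le m\le T$. Set $F_0=(2T)^{8L}$, and suppose
$$\frac{\log T}{\sqrt T}\le\epsilon\le\min\Big\{1,\frac m{11}\sqrt{L/T}\Big\}.$$
Every policy has $\mathbb Er_T\ge\epsilon/8$ on some function
$$f(x)=\frac\epsilon m\,k_0(x)\sum_{i\le m}\cos\big(2\pi\omega_i(x_1-s)\big),\qquad s\in[0,1],\quad\omega_i\in\{1,\dots,F_0\}.$$

*Proof.* We use a prior on $f$, so we may assume that the policy is deterministic. Append $T$ queries at its recommendation. Put $n=2T$ and $a=\epsilon/m$.

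For $\xi=(\omega,\varphi)$, let $\phi_\xi(x)=k_0(x)\cos2\pi(\omega x_1-\varphi)$. We use two laws for $\xi$, both with $\omega$ uniform on $\{1,\dots,F_0\}$.

- Under the *null* law $\pi$, the phase $\varphi$ is independent and uniform on $[0,1]$.
- Under the *planted* law $\pi_s$, the phase is $\varphi=\omega s$.

Take $s$ uniform on $[0,1]$ and $f=a\sum_i\phi_{\xi_i}$, with the $\xi_i$ conditionally independent given $s$. We show that the two laws produce almost the same transcript.

**Resonances are rare.** Let $J(u)=\mathbb E_\omega e(\omega u)$. Say that the queries *resonate* with $s$ if
$$\Big|J\Big(\sum_{l\le j}\sigma_l(X_{t_l,1}-s)\Big)\Big|>n^{-2L}$$
for some $j\le L$, some indices $t_l$ (repetitions allowed), and some signs $\sigma_l$ with $\sum_l\sigma_l\ne0$.

Under the null, the transcript is independent of $s$. For each fixed signed tuple, Parseval's identity shows that $|J|^2$ has mean $1/F_0$ over $s$. There are at most $n^{2L}$ signed tuples. So resonance has null probability at most $n^{6L}/F_0=n^{-2L}$.

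Now fix $s$, and stop the policy just before any query that would create a resonance. Expand a product of cosines into exponentials. Terms with $\sum_l\sigma_l=0$ have the same mean under both laws. The other terms have mean zero under $\pi$, and their means under $\pi_s$ are values of $J$. Consequently, every stopped transcript satisfies
$$\Big|(\mathbb E_{\pi_s}-\mathbb E_\pi)\prod_{l\le j}\phi_\xi(X_{t_l})\Big|\le n^{-2L}\qquad(j\le L). \tag{6}$$

**Changing one component.** Fix the other $m-1$ components and call their sum $g$. Let $P_0$ be the law of the stopped transcript under the objective $g$, with expectation $\mathbb E_0$. Under $P_0$, the noise is $Z_t=Y_t-g(X_t)$. The likelihood ratio for the objective $g+a\phi_\xi$ is $\mathcal L_\xi(a)$, where
$$\mathcal L_\xi(\zeta)=\exp\Big(\zeta M_\xi-\frac{\zeta^2}2\sum_t\phi_\xi(X_t)^2\Big)=\sum_{j\ge0}h_j(\xi)\zeta^j,\qquad M_\xi=\sum_tZ_t\phi_\xi(X_t).$$

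Since $|\phi_\xi|\le1$ and the queries are predictable, $\mathbb E_0e^{\pm rM_\xi}\le e^{r^2n/2}$. Take $r=e^2a$, so that $r^2n\le L$. Cauchy's estimate on $|\zeta|=r$ gives $\mathbb E_0|h_j|\le2r^{-j}e^L$. Hence, for every $\xi$,
$$\mathbb E_0\sum_{j>L}a^j|h_j(\xi)|\le e^{-L}. \tag{7}$$

The remaining sum $\sum_{j\le L}a^jh_j$ is a polynomial of degree at most $L$ in the values $\phi_\xi(X_t)$. Its coefficients depend only on the transcript. Replace each coefficient in the exponent by its absolute value, and evaluate with all variables equal to $1/n$. This bounds the sum of the absolute coefficients of the polynomial by
$$n^L\exp\Big(\frac1n\sum_t|Z_t|+\frac12\Big).$$
By Jensen's inequality, its $P_0$-expectation is at most $6n^L$.

Together with (6) and (7), this shows that changing this component's law from $\pi$ to $\pi_s$ changes the stopped transcript by at most $e^{-L}+3n^{-L}\le2T^{-2}$ in total variation.

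Average over the other components and change all $m$ of them in turn. The total change is at most $2/T$. Whether stopping occurs is determined by the stopped transcript, so resonance has probability $o(1)$ under the planted prior too. The unstopped transcripts therefore differ by $o(1)$ in total variation.

**The null has no high point.** Under the null, Hoeffding's inequality bounds the probability that $m^{-1}\sum_i\cos2\pi(\omega_ix_1-\varphi_i)$ exceeds $1/20$ at a given point by $e^{-m/800}$. This average is $2\pi F_0$-Lipschitz. A grid of $130F_0$ points therefore gives
$$\Pr(f^\star>\epsilon/10)\le130F_0e^{-m/800}=o(1).$$

Since $\epsilon\sqrt T\ge\log T$, the mean of the appended observations exceeds $0.15\epsilon$ with null probability $o(1)$. The same then holds under the planted prior, which forces $f(\hat x)\le\epsilon/5$ with probability $1-o(1)$. But under that prior $f(s,0,\dots,0)\ge\epsilon/e$. The expected regret is therefore at least $\epsilon/8$. $\square$

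*Proof of the lower bounds in Theorem 4.3.* The function $k_0$ has norm one in its own RKHS. By (5), the functions in Proposition A.3 lie in $\mathcal B_k$ for
$$k(\tau)=\frac{\epsilon^2}m\sum_{i\le m}k_0(\tau)\cos(2\pi\omega_i\tau_1).$$
Take $L=\lfloor\min\{m,\log F\}/(10^4\log T)\rfloor$, with $F=\infty$ for the last two classes below. Then $F_0\le F$, and $L\ge2\log T$ in each case.

- For $\mathcal K(G,F)$, take $k_0\equiv1$ and $m=\min\{T,\lfloor G/\log(1+T)\rfloor\}$. The kernel has rank at most $2m$, so $\gamma_T\le m\log(1+T)\le G$. Use the largest permitted $\epsilon$.
- For $\mathcal M_2(Q)$, take the Gaussian $k_0$, $m=\min\{T,Q\}$ and the largest permitted $\epsilon$.
- For $\mathcal E_\alpha$, take $k_0\equiv1$, $m=\lfloor T^{1/(3+\alpha)}\rfloor$ and $\epsilon=\min\{(2m)^{-\alpha/2},\frac m{11}\sqrt{L/T}\}$. The operator has trace $\epsilon^2$ and rank at most $2m$. Its nonzero eigenvalues thus satisfy $\lambda_h\le\epsilon^2/h\le h^{-(1+\alpha)}$.

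Substituting these choices gives the three rates. $\square$

### A.6 Lower Bound for Cumulative Regret

*Proof of the lower bound in Theorem 4.4.* We use $3D+2$ frequencies to hide an optimum among $2^D$ candidates. Set
$$D=\min\{\lfloor(Q-2)/3\rfloor,\lceil\log_2T\rceil\},\qquad p=D+1,\qquad M=pT^2.$$

**Embedding a cube.** Define $y(x)=(Mx_1,M^2x_1,\dots,M^Dx_1)$ modulo one. For $s\in\{0,1\}^D$ and an integer $i$, the point
$$x_1=\frac iM+\sum_{j\le D}\frac{s_j}{pM^j}$$
has $y(x)$ within $1/M$ of $s/p$ in every coordinate. Every interval of length $2/M$ contains such a point.

Let $v(x)\in\{0,1\}^D$ be a vertex for which $v(x)/p$ is nearest to $y(x)$. Let $t(x)$ be that distance, in the maximum metric on the torus.

**A penalty for leaving the vertices.** Let $k_0(x)=\exp(-\sum_j|x_j|^\alpha)$, and define
$$\Delta(x)=\frac{k_0(x)}{2D}\sum_{j\le D}\sin^2(\pi y_j(x))\,\sin^2\big(\pi(y_j(x)-1/p)\big).$$
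This is $k_0$ times a sum of $2D+1$ sinusoids of total amplitude at most $1/2$.

Each $y_j$ is at distance at least $1/(2p)$ from one of $0$ and $1/p$. Since $|\sin\pi u|\ge2\operatorname{dist}(u,\mathbb Z)$,
$$\Delta(x)\ge\frac{2e^{-d}}{Dp^2}\,t(x)^2. \tag{8}$$

**A sparse indicator of a vertex.** Let $P(u)=|p^{-1}\sum_{j=0}^{p-1}e(ju)|^2$ be the normalized Fejér kernel. It is a convex combination of $p$ cosines, and $\sqrt P$ is $\pi p$-Lipschitz. Also $P(0)=1$, and $P(j/p)=0$ for $1\le j\le D$. Set
$$\phi_s(x)=P\Big(\sum_{j\le D}(-1)^{s_j}\big(y_j(x)-s_j/p\big)\Big).$$
At $y=v/p$, the argument of $P$ is the Hamming distance from $v$ to $s$, divided by $p$. So $v(x)\ne s$ implies $\phi_s(x)\le(\pi pD\,t(x))^2$. By (8),
$$\phi_s(x)\le\mathbf 1\{v(x)=s\}+H\Delta(x),\qquad H=5e^dp^7. \tag{9}$$
Thus a query can be informative about several vertices only by incurring regret.

**Envelopes.** Let $\epsilon>0$ be small. For $\alpha<2$, the stable density is positive, continuous and of order $|\omega|^{-1-\alpha}$ at infinity. The RKHS of $k_0$ is therefore a tensor product of spaces norm-equivalent to the Sobolev space of order $(1+\alpha)/2$.

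Take a smooth $\beta$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For $u=1,\dots,N$, set
$$b_u(x)=\beta(Nx_1-u+1)\prod_{j\ge2}e^{-|x_j|^\alpha}.$$
Scaling gives $\|b_u\|_{k_0}\le C_1N^{\alpha/2}$, and we choose $N=\lfloor(2C_1\epsilon)^{-2/\alpha}\rfloor$. For $\alpha=2$, take $N=1$ and $b_1=k_0$.

In both cases,
$$N\asymp\epsilon^{2-\kappa},\qquad\epsilon\|b_u\|_{k_0}\le\tfrac12,\qquad\sum_ub_u^2\le1.$$
Moreover, each $b_u$ is at least $3/4$ on a segment of the first axis of length $1/(2N)$.

**The instances.** Put
$$f_0=-\Delta,\qquad f_{u,s}=-\Delta+\epsilon b_u\phi_s,\qquad\epsilon=\frac{c_0}H\min\big\{(2^D/T)^{1/\kappa},\ T^{-1/(\kappa+1)}\big\}.$$
In (5), give the components of $\Delta$ weights equal to their amplitudes, and give those of $\phi_s$ weights equal to half their coefficients in $P$. Every instance then lies in the unit ball of a kernel in $\mathcal M_\alpha(3D+2)$. These kernels differ only in their frequencies.

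We have $f_0^\star=0$, attained at the origin. For large $T$, we have $N\le T$ and $\epsilon\ge1/T$. So the segment on which $b_u\ge3/4$ contains an embedded copy of $s$. At that point $\Delta\le\pi^2/M^2$ and $\phi_s\ge1-2\pi D/T^2$. Hence $f_{u,s}^\star\ge\epsilon/2$.

On the other hand, (9) and $\epsilon H\le1$ give $f_{u,s}(x)\le0$ whenever $v(x)\ne s$.

**Change of measure.** Fix a policy, with transcript laws $P_0$ and $P_{u,s}$. If $\mathbb E_0\sum_t\Delta(X_t)\ge T\epsilon$, its regret on $f_0$ is already at least $T\epsilon$. Otherwise, (9) and $\phi_s^2\le\phi_s$ give
$$\frac1{N2^D}\sum_{u,s}\mathrm{KL}(P_0\|P_{u,s})\le\frac{\epsilon^2T}{2N}\big(2^{-D}+H\epsilon\big)\le Cc_0^\kappa\le\frac18$$
for sufficiently small $c_0$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Under $P_0$, the expected fraction of rounds with $v(X_t)=s$, averaged over $s$, is $2^{-D}\le1/4$. Under $P_{u,s}$, its average over $(u,s)$ is therefore at most $1/2$. Every other round costs at least $\epsilon/2$, so some $f_{u,s}$ has $\mathbb ER_T\ge T\epsilon/4$.

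Finally, $H\le CQ^7$, and either $D\ge(Q-4)/3$ or $2^D\ge T$. Substituting the value of $\epsilon$ proves the bound. When $Q\ge\log_2T$, the second term attains the minimum in the theorem, because $\kappa\ge2$. $\square$
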